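# Tight Bit–Optimality Trade-offs for Distributed Coverage Maximization in Robot Broadcast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits each robot must broadcast for a team of $n$ robots to cover an area near-optimally. Each robot selects one of $K$ actions, and only that robot knows which map cells its actions cover. Current coordination methods have the robots transmit these footprints. We show that this is unnecessary up to the approximation ratio $1/2$, and that higher ratios are polynomially expensive. Our protocols are synchronous, use shared randomness, and have guarantees in expectation.

First, on every directed mesh network, polylogarithmically many bits per robot achieve ratio $1/2-\epsilon$, less the same decentralization cost as the Resource-Aware distributed Greedy algorithm. Second, consider fully connected networks with unrestricted onboard computation, a large enough constant $K$, and a large enough map of size polynomial in $n$. For every integer $L\ge1$, each fixed ratio strictly between $\frac12+\frac1{2(L+1)}$ and $\frac12+\frac1{2L}$ takes $n^{1/L}$ bits per robot, up to logarithmic factors. For example, $1-1/e$ takes $\tilde\Theta(n^{1/3})$ bits. The lower bound allows any number of rounds of interaction. Finally, such compression is impossible for general entropy objectives.

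## I. Introduction

Large robot teams that map, inspect, or monitor an area must agree on who looks where, and they must do so over slow radios. The task is a submodular maximization problem in which each robot selects one action. Xu, Garimella, and Tzoumas [1] showed that realistic data rates make the classical near-optimal methods too slow for tens of robots. Their Resource-Aware distributed Greedy algorithm (RAG) reduces the communication time from cubic to linear in the team size.

That time is counted in transmissions of an action, and actions are long messages. In an unknown environment, a neighbor learns little from the instruction "move north." It needs to know what the robot will see there. In the road-coverage task of [1], an action is a 25 KB segmented image, which occupies a 0.25 Mbps radio for 0.8 seconds. For mapping, [1] anticipates messages of several megabytes.

At a fixed data rate, the trade-off between decision speed and optimality is therefore a question about bits. *What fraction of the optimal coverage can a team guarantee if every robot broadcasts $B$ bits, with no restriction on what the bits encode?*

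**Contributions.** We study this question for coverage objectives with private footprints, synchronous broadcast, and shared randomness. Ratios are in expectation. Let
$$\Gamma_L\triangleq\tfrac12+\tfrac1{2L}.$$

- *Ratio $1/2$ without transmitting actions.* On any directed, possibly disconnected network, our first algorithm guarantees $\frac12[\mathrm{OPT}-\sum_i\mathrm{coin}_i]-\epsilon\,\mathrm{OPT}$, where $\mathrm{coin}_i$ is the decentralization cost of [1] (Theorem 1). Its bit count is polylogarithmic in the map size, the neighborhood size, and the number of actions. It has no other dependence on the team size.

- *The cost of higher ratios.* On fully connected networks, with unrestricted onboard computation and constantly many actions per robot, $\tilde O(n^{1/L})$ bits achieve $\Gamma_L-\epsilon$ (Theorem 2). With a large enough constant number of actions and a large enough map, any fixed ratio above $\Gamma_{L+1}$ requires $\Omega(n^{1/L})$ bits (Theorem 3). The optimal ratio is thus a staircase in the exponent of the bit budget (Theorem 4). With polynomial-time computation, $\tilde O(n^{1/L})$ bits still achieve $\frac12+\frac1{8L}-\epsilon$.

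- *A limit on generality.* For entropy objectives, beating uniformly random actions can require a constant fraction of an action's description (Proposition 1).

The results are asymptotic. We have not optimized constants or run simulations, and we claim no speedup at the team sizes tested in [1].

**Organization of the Remaining Paper.** Section II reviews related work, and Section III defines the problem. Section IV gives the algorithms. Sections V and VI analyze their approximation performance and communication time. The longer proofs are in the Appendices.

## II. Related Work

*a) Distributed submodular coordination.* Sequential Greedy achieves $1/2$ [2], and continuous methods achieve $1-1/e$ [3], [4]. The effect of limited access to other robots' decisions is studied in [1], [5], [6]. Recent methods let the robots decide simultaneously, configure their network, and tolerate delays [7]–[9]. These works assume that a robot can evaluate the objective on the actions it learns about. When footprints are private, this requires transmitting them.

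*b) Sketching and communication complexity of coverage.* McGregor and Vu [10] subsample the cells of a coverage instance. Bateni, Esfandiari, and Mirrokni [11] also truncate cells that lie in many sets. They obtain a sketch of size nearly linear in the number of sets, which one machine collects. This is the closest earlier work, and our case $L=1$ is essentially an adaptation of it. Our subject is the regime in which each robot sends far less.

Lower bounds for related problems are known for a bounded number of rounds [12], [13] and for one-way communication [14], where a threshold at $1/2$ also appears. Our lower bound restricts neither the rounds nor the direction of communication. To our knowledge, neither the polylogarithmic protocol nor the staircase was known.

*c) Online and batched allocation.* Our hard instance combines the triangular structure of [15] with product set systems in the style of [17]. Kapralov, Post, and Vondrák [16] used such a combination to show that $1/2$ is optimal for efficient online welfare maximization with coverage valuations, unless NP $=$ RP. Feng and Niazadeh [18] solve batched allocation with one regularized convex program per batch, and we borrow this idea. Our problem has no arrival order. We show that the bit budget creates one, and determines the number of batches.

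*d) Other tools.* We use the multi-scale multiplicative weights method of Bubeck et al. [19], and the argument from regret to welfare for valid utility games [20], [21]. We also use geometric contention timers as in [22], min-hash counting as in [23], and the hardness of learning parities from short messages [24].

## III. Rate-Limited Distributed Coverage Maximization

We use the following notation:

- $\mathcal N=[n]$ is the set of robots;
- $\mathcal V_i$ is the set of robot $i$'s $K$ actions;
- $\mathcal M$ is a finite set of map cells;
- $\ell\triangleq\lceil\log_2(|\mathcal M|+1)\rceil$ is the number of bits in a cell address or a blank.

**Objective Function.** Each action $a$ has a *footprint* $S_a\subseteq\mathcal M$ of at most $W$ cells. Unless stated otherwise, $W=|\mathcal M|$. Only robot $i$ knows the footprints of $\mathcal V_i$. For a set of actions $\mathcal A$, let
$$S(\mathcal A)\triangleq\bigcup_{a\in\mathcal A}S_a,\qquad f(\mathcal A)\triangleq|S(\mathcal A)|.$$
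We write $U_i\triangleq S(\mathcal V_i)$. We fix an optimal joint action $\mathcal O=\{o_i\}_{i\in\mathcal N}$ and write $\mathrm{OPT}\triangleq f(\mathcal O)$.

**Communication Network.** Robot $i$ hears a set $\mathcal N_i$ of at most $\Delta$ other robots, its *neighbors*. The remaining robots other than $i$ are its *non-neighbors*. The network is *fully connected* if no robot has a non-neighbor.

**Communication Data Rate.** A *$B$-bit protocol* runs for $B$ synchronous slots. In each slot every robot broadcasts one bit. The bit may depend on the robot's footprints, the bits it has heard, its private randomness, and a random string shared before deployment. As in [1], a robot receives from its neighbors in parallel. The communication time is then $B$ divided by the data rate. The robots know $\mathcal M$, $K$, $W$, and $\Delta$. On fully connected networks they also know $n$.

**Definition 1** (Centralization of Information [1]). For a joint action $\mathcal A=\{a_i\}_{i\in\mathcal N}$,
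$$\mathrm{coin}_i(\mathcal A)\triangleq\Big|S_{a_i}\cap\bigcup_{j\notin\mathcal N_i\cup\{i\}}S_{a_j}\Big|.$$

This cost vanishes if every two robots whose footprints can overlap hear each other.

**Problem 1** (Rate-Limited Distributed Coverage Maximization). Design a $B$-bit protocol after which each robot $i$ selects $a_i\in\mathcal V_i$ so as to maximize $f(\{a_i\}_{i\in\mathcal N})$. The protocol has *ratio* $\rho$ if $\mathbb E f\ge\rho\,\mathrm{OPT}$ for all footprints.

**Remark 1** (Weights and Sensing Quality). Replicating cells, as in [11], handles public integer cell weights. It also handles objectives $\sum_c\max_{a\in\mathcal A}q_{a,c}$ with private bounded integer qualities: action $a$ covers the first $q_{a,c}$ copies of cell $c$.

## IV. Rate-Limited Coordination Algorithms

### A. The Sampled Cell Announcements (SCA) Algorithm

It is not enough for each robot to sketch its footprint once. A short sketch of a large footprint says almost nothing to a neighbor with a small one. Moreover, most of a footprint may be shared with many other robots, so that the sketch misses the part that matters.

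SCA therefore samples the map at several resolutions, and a robot skips the cells that a neighbor has already announced. Each robot learns an action together with a resolution at which to value it. Given $\epsilon\in(0,1)$, set
$$\eta=\epsilon/3,\qquad\Lambda=\lceil\log_4(W/\eta)\rceil,\qquad w_\lambda=4^\lambda,\qquad M=\lceil\log_2(\Delta+1)\rceil,$$
$$h=\lceil\Lambda/\eta\rceil,\qquad b=12h^2,\qquad T=\lceil4\eta^{-3}\ln(K\Lambda/\eta)\rceil.$$
An *option* of robot $i$ is a pair $(a,\lambda)\in\mathcal V_i\times[\Lambda]$. We call $\lambda$ its *level*.

**Algorithm 1: SCA, onboard robot $i$.**

1. Set $G_i(a,\lambda)=0$ for all options.
2. For $t=1,\dots,T$:
   - Find the least $\theta\ge0$ for which the numbers
   $$\tilde p(a,\lambda)=\frac{\eta}{K\Lambda}\exp\Big(\frac{\eta\,(G_i(a,\lambda)-\theta)}{w_\lambda}\Big)$$
   sum to at most $1$. Put any remaining mass on a fixed option, obtaining a distribution $p_i^t$.
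   - For each $\lambda\in[\Lambda]$, run Probe$(\lambda)$ to obtain rewards $g_i^t(\cdot,\lambda)$.
   - Add $g_i^t$ to $G_i$.
3. Read a uniform $t^\star\in[T]$ from the shared string. Privately draw $(a,\lambda)\sim p_i^{t^\star}$ and select $a$.

**Procedure Probe$(\lambda)$.** All randomness is fresh.

1. *Sample.* The shared string samples each cell independently with probability $1/w_\lambda$.

2. *Bid.* For each sampled cell $c$, robot $i$ independently draws an option $(a,\lambda')\sim p_i^t$ and a timer $m_{ic}\in\{0,\dots,M\}$. The timer has law $\Pr[0]=2^{-M}$ and $\Pr[m]=2^{m-1-M}$ for $m\ge1$. The draw *covers* $c$ if $c\in S_a$.
   - A covering draw with $\lambda'<\lambda$ is an *early bid*, due in phase $m_{ic}$.
   - A covering draw with $\lambda'=\lambda$ is a *late bid*, due in phase $M+1+m_{ic}$.

3. *Announce.* In each phase $0,\dots,2M+1$, the robot goes through its due bids in address order. It broadcasts the cell's address unless it heard that address in an earlier phase, or has already broadcast $b$ addresses in this probe.

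4. *Evaluate.* A sampled cell $c$ is *free for $i$* if $i$ has no early bid on $c$ and no neighbor broadcasts $c$ in phases $0,\dots,M+1+m_{ic}$. Set $g_i^t(a,\lambda)=w_\lambda$ if $S_a$ contains a free cell, and $g_i^t(a,\lambda)=0$ otherwise.

Robot $i$ needs to process only the cells of $U_i$. All its messages are addresses of its own cells.

### B. The Commit-or-Defer (COD) Algorithm

COD runs on fully connected networks. Robots that can describe their relevant cells within the budget commit to a joint action. The others are few, so they can continue with a coarser sample.

Fix $x\ge1$ and $\eta\in(0,1/8]$. The procedure COD$(L)$ serves teams of at most $x^L$ robots. Its parameters are
$$s_0=3K\eta^{-3}x^L\ln(2K/\eta),\qquad s=s_0/\eta^2,\qquad J=\lceil\log_2s\rceil,$$
$$H=\lceil(K/\eta)\ln(1/\eta)\rceil,\qquad\beta=\lceil4JHs/(\eta x^{L-1})\rceil.$$

**Algorithm 2: COD$(L)$.** All randomness is fresh.

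1. *Sample.* The shared string gives each cell an independent $\mathrm{Exp}(1)$ label. Robot $i$ broadcasts the cell of $U_i$ with the least label. Let $\xi$ be the least label overall. The shared string then samples a set $P$, including each cell independently with probability $r=\min\{1,s_0\xi\}$.

2. *Retire.* Repeat $J$ times: every robot with more than $\beta$ unretired cells in $P\cap U_i$ broadcasts $\beta$ of them, chosen privately and uniformly. A cell broadcast by at least $H$ robots in one repetition is *retired*. Let $P'$ be the final set of unretired cells of $P$.

3. *Publish.* Robot $i$ is *light* if $|P'\cap U_i|\le\beta$, and *deferred* otherwise. Each robot broadcasts its status. A light robot also broadcasts the cells of $P'\cap U_i$, each with the $K$-bit list of its actions that cover the cell. If more than $x^{L-1}$ robots are deferred, all robots stop and select arbitrary actions.

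4. *Commit.* If $L=1$, the light robots take the joint action that covers the most cells of $P'$. If $L\ge2$, all robots compute the same distribution over joint actions $\mathcal X$ of the light robots that maximizes
$$\sum_{c\in P'}\big(z_c-\tfrac12z_c^2\big),\qquad z_c\triangleq\Pr[c\in S(\mathcal X)].\tag{1}$$
They draw $\mathcal X$ using the shared string.

5. *Recurse.* If $L\ge2$, the deferred robots run COD$(L-1)$ with footprints $(S_a\cap P')\setminus S(\mathcal X)$. If $L=1$, they take arbitrary actions.

6. *Randomize.* Each robot independently, with probability $\eta$, replaces its action by a uniformly random one.

The top-level call uses $x=n^{1/L}$ and $\eta=\epsilon/(9L)$.

## V. Approximation Guarantees: Data Rate vs. Optimality

### A. Suboptimality Bounds of SCA and COD

**Theorem 1** (Arbitrary Networks). *For every directed network and every $\epsilon\in(0,1)$, the output $\mathcal A$ of SCA on Problem 1 satisfies*
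$$\mathbb Ef(\mathcal A)\ge\frac12\Big[\mathrm{OPT}-\mathbb E\sum_{i\in\mathcal N}\mathrm{coin}_i(\mathcal A)\Big]-\epsilon\,\mathrm{OPT}.$$

Up to $\epsilon$ and the expectation, this is the curvature-independent guarantee of RAG [1, Table I]. As in [1], the cost is evaluated at the algorithm's own output.

**Theorem 2** (Fully Connected Networks). *For every integer $L\ge1$ and every $\epsilon\in(0,1)$, COD$(L)$ has ratio $\Gamma_L-\epsilon$ for Problem 1 on fully connected networks. A variant with the same bit count and polynomial-time onboard computation has ratio $\frac12+\frac1{8L}-\epsilon$.*

### B. Limits for All Protocols

**Theorem 3** (Limit at a Given Bit Budget). *Let $L,D\ge2$ be integers with $n\ge2D^{L-1}$ and $|\mathcal M|\ge(L!)^KD^{L-1}$. On any network, every $B$-bit protocol for Problem 1 has ratio at most*
$$\Gamma_L+(L-1)\Big(\frac1K+\sqrt{B/D}\Big).$$

The hard instance has $L$ groups of robots, each $D$ times smaller than the previous one. Only the later groups know which actions an earlier group should take. They are too few to pass this on.

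**Proposition 1** (Entropy Objectives). *Let each action be a privately known vector $v\in\mathbb F_2^{2n}$ that measures $\langle v,y\rangle$, where the state $y\in\mathbb F_2^{2n}$ is uniform. Let $f$ be the joint entropy of the selected measurements. For fixed $K$ and $\epsilon\in(0,1)$, and all large $n$, every protocol with $B\le\epsilon n/10$ has ratio at most $1/K+\epsilon$.*

Uniformly random actions achieve $1/K$ with no communication, and here an action is $2n$ bits long. The compression in Theorem 1 therefore does not extend to all submodular objectives.

## VI. Decision Time Analysis

We bound the communication part of the decision time. All messages are padded with blanks, so the bounds hold on every run.

### A. Communication Time of SCA and COD

**Proposition 2** (Bits per Robot). *SCA is a $B$-bit protocol with*
$$B=O\big(\epsilon^{-5}\,\Lambda^3\log(2K\Lambda/\epsilon)\,\log(\Delta+2)\,\ell\big),\qquad\Lambda=O(\log(2W/\epsilon)).$$
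*COD$(L)$ is a $B$-bit protocol with $B\le n^{1/L}\,\ell\,\log^2(2n)\cdot\mathrm{poly}(K,L,1/\epsilon)$.*

*Proof.* SCA runs $T\Lambda$ probes. Each has $2M+2$ phases of $b$ addresses. In COD, each of the $L$ calls uses $\ell+J\beta\ell+1+\beta(\ell+K)$ bits. In each call, $J=O(\log(nK/\eta))$ and $\beta\le xJ\cdot\mathrm{poly}(K,1/\eta)$. ∎

### B. The Optimal Communication Time

**Theorem 4** (Bit–Optimality Trade-off). *Fix an integer $L\ge1$, a ratio $\rho\in(\Gamma_{L+1},\Gamma_L)$, and a number of actions $K>L/(\rho-\Gamma_{L+1})$. Let $((L+1)!)^Kn\le|\mathcal M|\le n^{O(1)}$. On the fully connected network with unrestricted onboard computation, the least number $B^\star$ of bits per robot that achieves ratio $\rho$ for Problem 1 satisfies*
$$\Omega(n^{1/L})\le B^\star\le O(n^{1/L}\log^3n).$$

*Proof.* The upper bound is Theorem 2 with Proposition 2. For the lower bound, apply Theorem 3 with $L+1$ in place of $L$ and $D=\lfloor(n/2)^{1/L}\rfloor$. It gives
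$$B^\star\ge D\Big(\frac{\rho-\Gamma_{L+1}}L-\frac1K\Big)^2.\qquad∎$$

**Remark 2** (The Threshold at $1/2$). For fixed $\epsilon\in(0,1/2)$, take $L=\lfloor1/(2\epsilon)\rfloor$ in the lower bound. With $K$ and $\mathcal M$ as in Theorem 4, ratio $\frac12+\epsilon$ requires $\Omega(n^{2\epsilon})$ bits. Ratio $\frac12-\epsilon$ requires only polylogarithmically many.

### C. Comparison to the State of the Art

Table I lists the bounds in the setting of Theorem 4, with $\sigma$ denoting the length of an action message. In general $\sigma$ can be as large as $|\mathcal M|$.

**Table I.** Bit slots on a fully connected network.

| Method | Ratio | Bit slots |
|---|---|---|
| RAG [1] | $1/2$ | $O(n\sigma)$ |
| SCA | $1/2-\epsilon$ | $\mathrm{polylog}\,n$ |
| COD$(L)$ | in $(\Gamma_{L+1},\Gamma_L)$ | $\tilde\Theta(n^{1/L})$, optimal |
| COD$(3)$ | in $(5/8,2/3)$, including $1-1/e$ | $\tilde\Theta(n^{1/3})$, optimal |
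| COD$(2)$ | in $(2/3,3/4)$ | $\tilde\Theta(n^{1/2})$, optimal |
| COD$(1)$ | in $(3/4,1)$ | $\tilde\Theta(n)$, optimal |

RAG keeps several advantages. It is deterministic, it applies beyond coverage, and its bound improves with the curvature of $f$.

## VII. Summary and Concluding Remarks

For coverage with private footprints and shared randomness, robots can approach the expected value $\frac12[\mathrm{OPT}-\sum_i\mathrm{coin}_i]$ on any network with polylogarithmically many bits each. On fully connected networks, in the setting of Theorem 4, higher ratios cost polynomially many bits. The exponent changes exactly at the ratios $\frac12+\frac1{2L}$.

We leave open the cost at these thresholds themselves, the exact trade-off on sparse networks or under polynomial-time computation, and the number of bits needed for the Gaussian objectives used in SLAM.

## Appendix I

We prove Theorem 1 through three lemmas. The first is a version of the regret bound of [19], proved here for completeness.

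**Lemma 1.** *On every run, for every robot $i$ and option $(a,\lambda)$,*
$$(1+\eta)\sum_t\langle p_i^t,g_i^t\rangle\ge(1-\eta)\Big[\sum_tg_i^t(a,\lambda)-\frac{w_\lambda}\eta\ln\frac{K\Lambda}\eta\Big].$$

*Proof.* Define
$$\Phi(G)\triangleq\min_{\theta\ge0}\Big\{\theta+\frac1{K\Lambda}\sum_{(a,\lambda)}w_\lambda\big(e^{\eta(G(a,\lambda)-\theta)/w_\lambda}-1\big)\Big\}.$$
The expression is convex in $\theta$, with derivative $1-\sum\tilde p$. So the algorithm's $\theta$ is the minimizer, and $\Phi(0)=0$.

Keep $\theta$ fixed during an update, and use $e^u-1\le(1+\eta)u$ for $0\le u\le\eta$. This shows that iteration $t$ increases $\Phi$ by at most $(1+\eta)\langle\tilde p,g_i^t\rangle\le(1+\eta)\langle p_i^t,g_i^t\rangle$.

At the final $G$ and its minimizer $\theta$, the inequalities $e^u-1\ge u$ and $G\ge0$ give $\Phi(G)\ge(1-\eta)\theta$. Finally, $\tilde p(a,\lambda)\le1$ gives $\theta\ge G(a,\lambda)-(w_\lambda/\eta)\ln(K\Lambda/\eta)$. ∎

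For the next two lemmas, fix an iteration, condition on the past, and drop the index $t$. Draw $(a_i,\lambda_i)\sim p_i$ independently, and set
$$F\triangleq\mathbb Ef(\{a_i\}_i),\qquad C_\lambda\triangleq\mathbb E\sum_i\mathbf 1[\lambda_i=\lambda]\,\mathrm{coin}_i,\qquad C\triangleq\sum_\lambda C_\lambda.$$
In a probe, the draws on each sampled cell form an independent copy of $(a_i,\lambda_i)_{i\in\mathcal N}$.

Let $O_i\triangleq S_{o_i}\setminus\bigcup_{j<i}S_{o_j}$. If $O_i\ne\emptyset$, let $\lambda_i^\star$ be the least level with $w_{\lambda_i^\star}\ge|O_i|/\eta$. Sums involving $\lambda_i^\star$ range over these robots. In particular,
$$\sum_iw_{\lambda_i^\star}\le4\,\mathrm{OPT}/\eta.\tag{2}$$

**Lemma 2.** $\ \mathbb E\sum_ig_i(o_i,\lambda_i^\star)\ge(1-\eta)(\mathrm{OPT}-F)$.

*Proof.* Let $u_c\triangleq\Pr[c\notin S(\{a_j\}_j)]$. A sampled cell that no draw covers is free for every robot. In Probe$(\lambda_i^\star)$, the number of such cells in $O_i$ is a sum of independent indicators with mean
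$$\mu=\sum_{c\in O_i}u_c/w_{\lambda_i^\star}\le\eta.$$
It is positive with probability at least $1-e^{-\mu}\ge(1-\eta)\mu$. Multiply by $w_{\lambda_i^\star}$, sum over $i$, and use $\sum_{c\in S(\mathcal O)}u_c\ge\mathrm{OPT}-F$. ∎

The main step is to show that the rewards do not overstate the coverage, although robots may run out of budget and leave cells unannounced.

**Lemma 3.** $\ \mathbb E\sum_i\langle p_i,g_i\rangle\le(1+\eta)^2(F+C)$.

*Proof.* Consider Probe$(\lambda)$ and write $w=w_\lambda$. We use the following terms.

- Robot $i$ *wins* a sampled cell $c$ if $c$ is free for $i$ and $i$ has a late bid on it. Let $Y_i$ count the wins of $i$.
- A pair $(i,c)$ is *exposed* if the draws on $c$ of $i$ and of some non-neighbor of $i$ both cover $c$. A win or broadcast of $c$ by $i$ is *clean* if $(i,c)$ is not exposed.
- $\mathcal Z$ is the set of robots that broadcast $b$ addresses.

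The expected number of exposed pairs is $C/w$. The expected number of those in which $i$ has a late bid is $C_\lambda/w$.

*Step 1: Rewards are bounded by wins.* We claim that
$$\mathbb E\sum_ap_i(a,\lambda)g_i(a,\lambda)\le(1+1/h)\,w\,\mathbb E\min\{Y_i,h\}.\tag{3}$$

Condition on the sample and the timers, and order the sampled cells by $m_{ic}$ and then by address. Let $E_c$ be the event that $c$ is free for $i$ and that $i$ wins fewer than $h$ cells preceding $c$. Let $q_c=\sum_{a:\,c\in S_a}p_i(a,\lambda)$, which is the probability of a late bid by $i$ on $c$. Then
$$\frac1w\sum_ap_i(a,\lambda)g_i(a,\lambda)\le\min\Big\{1,\sum_{c\text{ free for }i}q_c\Big\}\le\sum_cq_c\mathbf 1[E_c]+\mathbf 1[Y_i\ge h].$$

Now fix all randomness except the option that $i$ draws on $c$. Among draws that are not early bids, the choice affects no broadcast before phase $M+1+m_{ic}$. It also affects no other robot's broadcasts in that phase. Hence $E_c$ either fails for every draw or holds exactly for the draws that are not early bids. It follows that
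$$q_c\Pr[E_c]\le\Pr[E_c\text{ and }i\text{ has a late bid on }c].$$
Exactly $\min\{Y_i,h\}$ of the events on the right occur. Since $\mathbf 1[Y_i\ge h]\le\min\{Y_i,h\}/h$, this proves (3).

*Step 2: Few robots exhaust their budget.* We claim that
$$\mathbb E|\mathcal Z|\le\frac{3F+C}{wb}.\tag{4}$$

A clean broadcast of $c$ can occur only if $c$ has at most $\Delta+1$ bidders, and only in the first phase in which anyone broadcasts $c$. Fix the sample, the draws, and all timers except those on $c$. Suppose that $c$ has between $1$ and $\Delta+1$ bidders.

Consider a reference run with $c$ deleted. Call a bid on $c$ *live* if, in the reference run, its robot still has budget when it reaches the address of $c$ in the phase where the bid is due. Lowering the timer of a live bid keeps it live. The true run agrees with the reference run until the first phase in which a live bid on $c$ is due. The first broadcasters of $c$ are exactly the robots with live bids due in that phase.

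The expected number of bidders with timer $0$ is at most $(\Delta+1)2^{-M}\le1$. If $j$ is a first broadcaster with timer $m\ge1$, then with timer $m-1$ it would be the only first broadcaster. Therefore
$$\Pr[j\text{ is a first broadcaster},\ m_{jc}=m]\le2\Pr[j\text{ is the only first broadcaster},\ m_{jc}=m-1].$$
The events on the right are disjoint over all $(j,m)$. So $c$ has at most $3$ clean broadcasts in expectation.

The expected number of sampled cells with a bidder is at most $F/w$. The expected number of broadcasts that are not clean is at most $C/w$. Each robot in $\mathcal Z$ makes $b$ broadcasts, which proves (4).

*Step 3: A capacitated coverage function.* For $0\le\nu\le\Lambda$ and $\mathcal R\subseteq\mathcal N$, define
$$F_\nu(\mathcal R)\triangleq\mathbb Ef(\{a_i:i\in\mathcal R,\ \lambda_i\le\nu\}),\qquad V_\nu\triangleq\min_{\mathcal Q\subseteq\mathcal N}\big\{F_\nu(\mathcal N\setminus\mathcal Q)+2hw_\nu|\mathcal Q|\big\}.$$
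Then $V_0=0$ and $V_\nu\le F$.

Let $\hat F_\nu(\mathcal R)$ be $w$ times the number of sampled cells covered by a draw of level at most $\nu$ from a robot in $\mathcal R$. For fixed $\mathcal R$, its mean is $F_\nu(\mathcal R)$. Set
$$\hat V\triangleq\min_{\mathcal Q\subseteq\mathcal N}\big\{\hat F_{\lambda-1}(\mathcal N\setminus\mathcal Q)+hw|\mathcal Q|\big\}.$$
We claim that
$$\mathbb E\hat V\ge V_{\lambda-1}-\frac F{2h}.\tag{5}$$

Build a flow network with a node $(c,I)$ for each cell $c$ and nonempty $I\subseteq\mathcal N$, and a node for each robot. It has three kinds of edges:

- from the source to $(c,I)$, with capacity equal to the probability that $I$ is the set of early bidders on $c$, given that $c$ is sampled;
- from $(c,I)$ to each $i\in I$, with infinite capacity;
- from each robot to the sink, with capacity $2hw_{\lambda-1}=hw/2$.

A finite cut that removes the sink edges of $\mathcal Q$ must remove the source edges with $I\not\subseteq\mathcal Q$. The minimum cut is therefore $V_{\lambda-1}$.

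A maximum flow defines a randomized rule that assigns a sampled cell to at most one of its early bidders. Given $(c,I)$, the rule picks $i$ with probability equal to the flow from $(c,I)$ to $i$ divided by the source capacity of $(c,I)$. Apply the rule independently to each sampled cell, and let $X_i$ count the cells assigned to $i$. Each $X_i$ is a sum of independent indicators, with
$$\mathbb EX_i\le h/2,\qquad w\sum_i\mathbb EX_i=V_{\lambda-1}.$$

For every $\mathcal Q$ we have $\hat F_{\lambda-1}(\mathcal N\setminus\mathcal Q)\ge w\sum_{i\notin\mathcal Q}X_i$. Hence $\hat V\ge w\sum_i\min\{X_i,h\}$. Using $(u-h/2)^+\le u^2/(2h)$ with $u=X_i-\mathbb EX_i$, we get
$$\mathbb E(X_i-h)^+\le\frac{\mathrm{Var}\,X_i}{2h}\le\frac{\mathbb EX_i}{2h}.$$
This proves (5).

*Step 4: Telescoping over levels.* Let $\mathcal Q$ attain the minimum in $V_\lambda$. This set does not depend on the probe. Let $\mathcal R=\mathcal N\setminus(\mathcal Q\cup\mathcal Z)$.

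Suppose that $i\in\mathcal R$ wins $c$ cleanly, with its bid due in phase $\phi$. No other robot broadcasts $c$ in phases up to $\phi$, and $i$ does not broadcast it before $\phi$. Any other robot of $\mathcal R$ with a bid on $c$ due by phase $\phi$ would have broadcast it, because it has budget left. So the bid of $i$ is due strictly before every other bid on $c$ from $\mathcal R$.

Consequently $c$ has no early bid from $\mathcal R$ and no second clean winner in $\mathcal R$. The robots of $\mathcal R$ thus have at most $(\hat F_\lambda(\mathcal R)-\hat F_{\lambda-1}(\mathcal R))/w$ clean wins. Let $Y'$ count all wins that are not clean. Then
$$\begin{aligned}w\sum_i\min\{Y_i,h\}&\le wY'+hw|\mathcal Q\cup\mathcal Z|+\hat F_\lambda(\mathcal R)-\hat F_{\lambda-1}(\mathcal R)\\&\le wY'+\hat F_\lambda(\mathcal N\setminus\mathcal Q)+2hw|\mathcal Q|+2hw|\mathcal Z|-\hat V.\end{aligned}$$
The second line uses $\hat F_{\lambda-1}(\mathcal R)\ge\hat V-hw|\mathcal Q\cup\mathcal Z|$.

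By (4), (5), and $b=12h^2$, the expectation is at most
$$C_\lambda+V_\lambda-V_{\lambda-1}+(F+C)/h.$$
The sum over $\lambda$ is at most $(1+\Lambda/h)(F+C)$. Now apply (3), with $1/h\le\Lambda/h\le\eta$. ∎

**Proof of Theorem 1.** Let $\bar F$ and $\bar C$ be the expectations of $F$ and $C$, averaged over the $T$ iterations. By the output rule, $\bar F=\mathbb Ef(\mathcal A)$ and $\bar C=\mathbb E\sum_i\mathrm{coin}_i(\mathcal A)$.

Apply Lemma 1 to the options $(o_i,\lambda_i^\star)$, sum over the robots, and take expectations. Lemmas 2 and 3, inequality (2), and the choice of $T$ give
$$(1+\eta)^3(\bar F+\bar C)\ge(1-\eta)^2(\mathrm{OPT}-\bar F)-\eta\,\mathrm{OPT}.$$
Since $0\le\bar F\le\mathrm{OPT}$, it follows that $\bar F+\bar C\ge\mathrm{OPT}-\bar F-6\eta\,\mathrm{OPT}$. Substituting $\eta=\epsilon/3$ completes the proof. ∎

## Appendix II

**Proof of Theorem 2.** We show by induction on $L$ that COD$(L)$ has ratio $\Gamma_L-8L\eta$ on teams of at most $x^L$ robots. Let $U=\bigcup_iU_i$. We may assume that $U\neq\emptyset$ and that the claimed ratio is positive.

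*a) The sample is accurate and small.* The $K$ joint actions in which every robot takes its $k$-th action together cover $U$. So $\mathrm{OPT}\ge|U|/K$.

The variable $|U|\xi$ has law $\mathrm{Exp}(1)$, and lies in $[\eta,1/\eta]$ with probability at least $1-2\eta$. In that case $r|U|\le s_0/\eta$, and either $r=1$ or $r\,\mathrm{OPT}\ge\eta s_0/K$. By Markov's inequality, $|P\cap U|\le s$ except with probability $\eta$.

For each joint action $\mathcal A$, the count $|P\cap S(\mathcal A)|$ is binomial with mean $rf(\mathcal A)\le r\,\mathrm{OPT}$. By the Chernoff bound, the estimate
$$\big|\,|P\cap S(\mathcal A)|-rf(\mathcal A)\big|\le\eta r\,\mathrm{OPT}\tag{6}$$
fails with probability at most $2\exp(-\eta^2r\,\mathrm{OPT}/3)$. It cannot fail when $r=1$. There are at most $K^{x^L}$ joint actions, so the choice of $s_0$ makes (6) hold for all of them except with probability $\eta$.

Call the sample *good* if all these events hold. This has probability at least $1-4\eta$.

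*b) Few robots are deferred.* Fix a good sample and one repetition of Step 2. Let $d_i$ and $d_i'$ be the numbers of unretired cells of $P\cap U_i$ before and after it.

The number $N_c$ of robots that broadcast an unretired cell $c$ is a sum of independent indicators. Its mean is
$$\mu_c=\sum_{i:\ c\in U_i,\ d_i>\beta}\beta/d_i.$$
We have $\mu_c\Pr[N_c<H]\le2H$. This is immediate if $\mu_c\le2H$. Otherwise Chebyshev's inequality bounds the left side by $4\le2H$. Hence
$$\mathbb E\sum_{i:\,d_i>\beta}\beta\,\frac{d_i'}{d_i}=\sum_c\mu_c\Pr[N_c<H]\le2Hs.$$

In expectation, at most $4Hs/\beta$ robots therefore have both $d_i>\beta$ and $d_i'>d_i/2$. Every deferred robot is of this kind in some repetition, because its count starts at most $s\le2^J$ and ends above $\beta\ge1$.

The expected number of deferred robots is thus at most $4JHs/\beta\le\eta x^{L-1}$. Step 3 stops the algorithm with probability at most $\eta$. Condition on a good sample and on an outcome of Step 2 for which it does not stop.

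*c) The commitment is near-optimal.* Let $\delta=8(L-1)\eta$. We claim that, before Step 6, the expected number of covered cells of $P'$ is at least
$$(\Gamma_L-\delta)\,|P'\cap S(\mathcal O)|.\tag{7}$$
If $L=1$, then $\beta\ge s$, every robot is light, and the claim is immediate.

Let $L\ge2$ and $\gamma=\Gamma_{L-1}$. Let $P_1$ and $P_2$ be the cells of $P'$ covered by the optimal actions of the light and deferred robots, respectively. By induction, the expected coverage of $P'$ is at least
$$\sum_{c\in P'}z_c+\gamma\sum_{c\in P_2}(1-z_c)-\delta|P_2|.\tag{8}$$

First-order optimality in (1), in the direction of the light robots' optimal actions, gives
$$\sum_{c\in P_1}(1-z_c)-\sum_{c\in P'}z_c(1-z_c)\le0.$$
Add $\gamma$ times this nonpositive quantity to (8), and collect the terms of each cell, leaving $-\delta|P_2|$ aside. A cell outside $P_1\cup P_2$ contributes $z_c-\gamma z_c(1-z_c)\ge0$. A cell in $P_1\cup P_2$ contributes at least
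$$z_c+\gamma(1-z_c)^2\ge1-\frac1{4\gamma}=\Gamma_L.$$
This proves (7).

*d) Retired cells are covered.* A cell covered before Step 6 stays covered with probability at least $1-\eta$. A retired cell lies in $U_i$ for at least $H$ robots. After Step 6 it is therefore covered with probability at least $1-(1-\eta/K)^H\ge1-\eta$. With (7), the output $\mathcal A$ satisfies
$$\mathbb E|P\cap S(\mathcal A)|\ge(1-\eta)(\Gamma_L-\delta)\,|P\cap S(\mathcal O)|.$$

Applying (6) to $\mathcal O$ and to $\mathcal A$ gives $\mathbb Ef(\mathcal A)\ge(\Gamma_L-\delta-3\eta)\mathrm{OPT}$. The events on which we conditioned fail with probability at most $5\eta$. The ratio is thus at least $\Gamma_L-8L\eta$.

*e) The polynomial-time variant.* In Step 4, let the light robots instead draw independently, using the shared string, from mixed actions that approximately maximize the concave function
$$\sum_{c\in P'}(1-e^{-y_c}),\qquad y_c\triangleq\sum_{i\text{ light}}\Pr[c\in S_{a_i}].$$
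The Frank–Wolfe method finds a point with first-order gap at most $\eta$ in $O(C_f/\eta)$ iterations, where $C_f$ is the curvature constant [25, Theorem 2]. Here $C_f\le n^3\beta$, since at most $n\beta$ cells are involved and $0\le y_c\le n$. At such a point,
$$\sum_{c\in P_1}e^{-y_c}-\sum_{c\in P'}y_ce^{-y_c}\le\eta.\tag{9}$$

We prove ratio $\frac12+\frac1{8L}-9L\eta$ by the same induction. For $L\ge2$, bound (8) now holds with $\delta=9(L-1)\eta$ and $\gamma=\frac12+v$, where $v=\frac1{8(L-1)}$. For $L=1$, take $\gamma=1$ and $P_2=\emptyset$.

Expression (8) is non-decreasing in each $z_c$, and $z_c\ge1-e^{-y_c}$. Substitute this bound and add $\gamma$ times the left side of (9), at a loss of at most $\eta$. A cell outside $P_1\cup P_2$ contributes $1-e^{-y_c}(1+\gamma y_c)\ge0$. A cell inside contributes at least
$$1-e^{-y_c}(1-\gamma+\gamma y_c)\ge1-\gamma e^{1/\gamma-2},$$
by the inequality $u\le e^{u-1}$ with $u=1/\gamma-1+y_c$.

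For $L=1$, this is $1-1/e>5/8$. For $L\ge2$, the inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives
$$1-\gamma e^{-2v/\gamma}\ge\tfrac12+v-4v^2\ge\tfrac12+\tfrac1{8L}.$$
A good sample has $r\,\mathrm{OPT}\ge1$, so the additive loss $\eta$ lowers the ratio by at most $\eta$. Parts a), b), and d) are unchanged. ∎

## Appendix III

**Proof of Theorem 3.**

*a) The instance.* Place robots at the nodes of a complete $D$-ary tree with $L$ layers. Layer $t$ has $n_t=D^{L-t}$ robots, so layer $1$ consists of the leaves. The tree uses at most $2D^{L-1}$ robots. Any other robots get empty footprints. The tree defines the footprints and does not restrict communication.

Give each robot $i$ of the tree an independent uniform label $k_i^\star\in[K]$. A cell is a pair $(v,\omega)$, where $v$ is a leaf and
$$\omega=(\omega_{t,k})_{t\in[L],\,k\in[K]},\qquad\omega_{t,k}\in[L-t+1].$$
There are $(L!)^KD^{L-1}$ such cells. Any other cells of $\mathcal M$ are unused.

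Let $i_t(v)$ be the robot of layer $t$ on the path from $v$ to the root. The *class* of $(v,\omega)$ is the least $t$ such that $\omega_{t,k}=1$ for $k=k^\star_{i_t(v)}$. It exists because $\omega_{L,k}=1$ for every $k$.

The $k$-th action of a robot $i$ in layer $t$ covers the cells $(v,\omega)$ that satisfy
$$i_t(v)=i,\qquad\text{the class is at least }t,\qquad\omega_{t,k}=1.$$
If every robot $i$ takes action $k_i^\star$, all these cells are covered. The footprints of layer $t$ depend only on the labels of layers before $t$.

*b) Wrong actions cover at most a $\Gamma_L$ fraction.* Fix the labels and any joint action $(k_i)_i$. Call robot $i$ *correct* if $k_i=k_i^\star$.

Consider a leaf $v$ for which none of $i_1(v),\dots,i_{L-1}(v)$ is correct, and take $\omega$ uniformly at random. The class of $(v,\omega)$ is uniform on $[L]$. A cell of class $t<L$ can be covered only by layers $1,\dots,t$. The coordinates of $\omega$ tested by their actions are distinct from those that determine the class. So the cell is covered with conditional probability
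$$1-\prod_{u=1}^t\Big(1-\frac1{L-u+1}\Big)=\frac tL.$$
The covered fraction of the cells of $v$ is thus at most $\frac1L\sum_{t=1}^L\frac tL=\Gamma_L$.

Let $\alpha_t$ be the fraction of correct robots in layer $t$. It is also the fraction of leaves $v$ for which $i_t(v)$ is correct. Hence
$$f/\mathrm{OPT}\le\Gamma_L+\sum_{t<L}\alpha_t.\tag{10}$$

*c) Few robots are correct.* Fix $t<L$, all randomness of the protocol, and the labels of the layers before $t$. This fixes the footprints of all robots outside layers $t+1,\dots,L$.

By induction on the slots, the behavior of those robots is determined by the strings that layers $t+1,\dots,L$ broadcast. These layers contain at most $2n_t/D$ robots. So the joint action of layer $t$ belongs to a fixed list of at most $2^{2Bn_t/D}$ candidates.

The labels of layer $t$ are still independent and uniform. For each candidate, the fraction of correct robots has mean $1/K$. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $1/(4n_t)$. The bound on the expected maximum of sub-Gaussian variables gives
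$$\mathbb E\alpha_t\le\frac1K+\sqrt{\frac{(2Bn_t/D)\ln2}{2n_t}}\le\frac1K+\sqrt{B/D}.$$

By (10), some choice of labels satisfies the claimed bound. ∎

## Appendix IV

**Proof of Proposition 1.** The argument adapts the idea of [24]. The entropy of a set of measurements is the rank of their vectors.

Let $d=\lfloor\epsilon n/2\rfloor$, and let $\mathbf M$ be a uniform $(2n-d)\times d$ matrix over $\mathbb F_2$. A robot's *data* consist of its $K$ vectors and a uniform label $k_i^\star\in[K]$ that it does not see. We compare two distributions, in each of which the robots' data are independent.

- Under $\mathsf P_{\mathbf M}$, vector $k_i^\star$ is uniform. Each other vector is $(u,\mathbf Mu)$ for an independent uniform $u\in\mathbb F_2^d$.
- Under $\mathsf Q$, all vectors are independent and uniform.

Under $\mathsf P_{\mathbf M}$, we have $\mathbb E\,\mathrm{OPT}\ge(1-2^{-n})n$. The value of any joint action is at most $d$ plus the number of *correct* robots, meaning those that select $k_i^\star$. Under $\mathsf Q$, the expected number of correct robots is $n/K$.

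Let $\delta=2^{2K-d}$. The vectors $u$ of two robots are linearly independent except with probability at most $\delta$. When they are independent, their images under $\mathbf M$ are independent and uniform. So for any fixed set $R$ of single-robot data, the first two moments of $\mathsf P_{\mathbf M}(R)$ are within $\delta$ of $\mathsf Q(R)$ and $\mathsf Q(R)^2$. Hence
$$\mathbb E_{\mathbf M}|\mathsf P_{\mathbf M}(R)-\mathsf Q(R)|\le\sqrt{3\delta}.$$

Fix the protocol's randomness. Append to each robot's string one bit that says whether it is correct. Each resulting transcript $\tau$ arises exactly on a product set $\prod_iR_i(\tau)$, where $R_i(\tau)$ contains the data consistent with robot $i$'s bits in $\tau$.

For nonnegative numbers $\rho_i$, we have $(1-\prod_i\rho_i)^+\le\sum_i|1-\rho_i|$. Apply this to the likelihood ratios $\rho_i=\mathsf P_{\mathbf M}(R_i(\tau))/\mathsf Q(R_i(\tau))$. The total variation distance between the two transcript distributions, averaged over $\mathbf M$, is then at most
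$$\sqrt{3\delta}\,\sum_i\sum_\tau\prod_{j\ne i}\mathsf Q(R_j(\tau))\le\sqrt{3\delta}\;n\,2^{B+1}.$$
The last inequality holds because, once the other robots' data are fixed, robot $i$'s $B+1$ bits determine the transcript.

For $B\le\epsilon n/10$, this distance is $o(1)$. The protocol's expected value is therefore at most $d+n/K+o(n)$, and its ratio is at most $1/K+\epsilon$ for large $n$. ∎
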